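# How Much Can Graph Structure Help Convex Node Classification? Sharp Thresholds and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahriari-Mehr, Aliakbari, Graell i Amat and Panahi introduced a convex problem that classifies nodes from a graph and node features together. At fixed graph noise, they guarantee perfect recovery of $K$ classes once the ratio of class separation to class variability is of order $\sqrt K$. We determine how far this can be improved. The worst-case threshold is governed by the inverse-square potential of the class centres, and we find it up to a factor $1+o(1)$ whenever that potential is large. The lower bound is an explicit instance that defeats every choice of tuning parameters. In feature dimension $d$, the required ratio has order $1$ for $d=1$, $\sqrt{\log K}$ for $d=2$, and $K^{1/2-1/d}$ for $d\ge3$. For $d\ge2$ its leading constant is determined by the sphere-packing density. We also find the exact constant in unrestricted dimension. The planar logarithm is caused by convexification: the unrelaxed problem needs only a constant ratio.

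## 1 Introduction

A node classifier can draw on the edges of a graph and on data attached to its nodes. Shahriari-Mehr et al. [1] study a convex problem for each source and a unified problem that uses both. Their guarantees involve the separation-to-variability ratio (SVR) of the node data. For the squared loss, the node-only problem succeeds when $\mathrm{SVR}>K$. If the graph has a fixed misconnection rate below $1/4$, the unified problem succeeds with SVR of order $\sqrt K$.

No converse is given there for the unified problem. This leaves a quantitative question: *how much separation does the unified problem really need?* The answer turns out to depend on the feature dimension. The table gives the order of the worst-case SVR threshold as $K\to\infty$ at fixed graph noise.

| Problem | $d=1$ | $d=2$ | fixed $d\ge3$ | unrestricted $d$ |
|---|---|---|---|---|
| Node-only | $1$ | $\sqrt K$ | $K^{1-1/d}$ | $K$ |
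| Unified | $1$ | $\sqrt{\log K}$ | $K^{1/2-1/d}$ | $\sqrt K$ |
| Unrelaxed (partitions) | $1$ | $1$ | $K^{1/2-1/d}$ | $\sqrt K$ |

We make four contributions.

- **A sharp threshold for arbitrary class centres.** We prove non-asymptotic sufficient and necessary conditions for the unified problem (Thms. 5.1 and 5.2). They agree to first order when the potential of the centres is large (Thm. 5.3).
- **Exact constants.** We compute the leading constant for every $d\ge2$ and for unrestricted dimension (Cor. 5.4). In the plane, the bound $\sqrt K$ of [1] improves to $\sqrt{\log K}$ and no further.
- **The true gain from the graph.** We also locate both single-source thresholds (Prop. 4.1 and Thm. 4.2). The graph reduces the required separation by a factor of order $\sqrt K$ for $d\ge3$, $\sqrt{K/\log K}$ for $d=2$, and $1$ for $d=1$.
- **The cost of convexity.** The plane is the only fixed dimension in which the relaxation loses an unbounded factor (Thm. 5.6).

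These are limits of the optimization problems, not information-theoretic limits. For the squared loss, for instance, thresholding pairwise distances finds the classes once $\mathrm{SVR}>3$.

**Paper roadmap.** Sec. 3 defines the problems and the hard instance. Sec. 4 treats each source alone, and Sec. 5 treats them jointly. The proofs are in Apps. A–D.

## 2 Related work

**Graph clustering.** Convex relaxations have been analyzed under random [2] and adversarial [3] noise. Signed Laplacians serve as dual certificates in [4], and perturbations of the planted solution give necessary conditions in [5]. We use both ideas. Our perturbation also has to choose a location in feature space.

**Convex clustering.** Recovery conditions for sum-of-norms clustering appear in [6]. Chiquet et al. [7] give a criterion for a subset to fuse; see also [8]. Dunlap and Mourrat [9] characterize the clusters and show failure on two nearby balls. We study the dependence on $K$, and show that fusion has no first-order effect on the unified threshold.

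**Covariate-assisted graph clustering.** Error bounds for a convex estimator [10] and exact recovery thresholds [11] are known under generative models. The closest work is [1]. From it we take the off-diagonal blocks of the graph certificate and one inequality (Lemma D.1). Its certificate uses one separation parameter for all distant classes. Keeping the individual distances produces our inverse-square potential. The resulting role of dimension two is analogous to its role for weakly coupled Schrödinger operators [12].

## 3 Problem setup: Three convex problems and a hard instance

### 3.1 Problem setup and perfect recovery

There are $K\ge2$ classes $C_1,\dots,C_K$, each with $N$ nodes, and $n=KN$. The adjacency matrix $A$ has unit diagonal, and $\bar A_{uv}=2A_{uv}-1$. The matrix $L^\star$ has entry $1$ for pairs in a common class and $0$ otherwise. Superscripts denote restriction to classes, as in $e^i$ and $A^{ij}$. We write $P=I_N-\mathbf 1\mathbf 1^\top/N$.

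Each node has a $1$-strongly convex loss $f_v:\mathbb R^d\to\mathbb R$. (For modulus $m$, rescaling divides the SVR thresholds by $m$.) We use three data parameters.

- The *centre* $c_i$ minimizes $\sum_{v\in C_i}f_v$.
- The *separation* is $\sigma=\min_{i\ne j}\|c_i-c_j\|$, assumed positive.
- The *variability* $\rho$ is the least number for which there are $s_v\in\partial f_v(c_i)$ with $\sum_{v\in C_i}s_v=0$ and $\|s_u-s_v\|\le\rho$, for all $i$ and all $u,v\in C_i$.

Set $\mathrm{SVR}=\sigma/\rho$. For the *squared loss* $f_v(\theta)=\frac12\|x_v-\theta\|^2$, the centres are the class means and $\rho$ is the largest class diameter.

The graph-only and node-only problems of [1] are
$$\min_{L\succeq0,\ 0\le L_{uv}\le1}\ \|L-A\|_1+\tau n\|L\|_*, \tag{G}$$
$$\min_{\{\theta_v\}}\ \sum_v f_v(\theta_v)+\frac\gamma n\sum_{u<v}\|\theta_u-\theta_v\|. \tag{N}$$

The unified problem ranges over finite families of atoms $(e_a,\vartheta_a)\in\mathbb R^n\times\mathbb R^d$, with the atomic weights absorbed into $e_a$. A family is feasible if $L=\sum_a e_ae_a^\top$ has unit diagonal and entries in $[0,1]$. With $\theta_v=\sum_a e_{a,v}^2\vartheta_a$, the problem is to minimize
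$$\Phi=\|L-A\|_1+\mu n\sum_a\sum_v e_{a,v}^2f_v(\vartheta_a)+\mu\gamma\sum_{u<v}\|\theta_u-\theta_v\|. \tag{U}$$
The parameters $\tau,\gamma,\mu$ are nonnegative. The *biased centroids* $\theta_1^\star,\dots,\theta_K^\star$ minimize (N) among assignments that are constant on classes.

**Definition 3.1 (Perfect recovery).** Problem (G) recovers an instance if $L^\star$ is a minimizer. Problem (N) does so if the biased centroids are distinct and their class-constant assignment is a minimizer. Problem (U) does so if they are distinct and the atoms $(\mathbf 1_{C_i},\theta_i^\star)$ form a minimizer.

We write $\Phi^\star$ for the value of these $K$ atoms. In [1], variability is measured at the biased centroids. This agrees with our definition when $\gamma=0$ or the loss is squared, and each proof below falls in one of these cases.

### 3.2 Graph parameters

We use the misconnection rates of [1]. Call a pair misconnected if $A_{uv}\ne L^\star_{uv}$. For $v\in C_i$, consider the fraction of $C_j$ that is misconnected to $v$. Let $\bar\rho_{ij}$ be its mean over $v$, and let $\delta_{ij}$ be its largest deviation from that mean. Put $p_{ij}=\bar\rho_{ij}+2\delta_{ij}$ and $p_{\max}=\max_{i,j}p_{ij}$.

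To obtain exact constants, we measure within-class noise by the signed Laplacian $\Lambda_i$, defined by
$$x^\top\Lambda_ix=\sum_{\{u,v\}\subset C_i}\bar A_{uv}(x_u-x_v)^2.$$
Fix rational numbers $0<p<1/2$ and $0<\lambda\le1$. Let $\mathcal G(p,\lambda)$ consist of the graphs with $p_{ij}\le p$ for all $i\ne j$ and $\Lambda_i\succeq\lambda NP$ for all $i$. Define
$$b=\frac p{1-p},\qquad K_0=1+\frac\lambda b,\qquad h=\sqrt{K_0}-1 .$$

**Remark 3.2.** The matrix $\Lambda_i$ equals $NP$ minus twice the Laplacian of the missing edges in $C_i$. The eigenvalues of a graph Laplacian are at most the largest value of $\deg u+\deg v$ over its edges [15]. Hence $p_{\max}\le p<1/4$ implies membership in $\mathcal G(p,1-4p)$.

Let $\mathrm{SVR}^{\rm joint}_d(K)$ be the supremum of SVR over all instances in $\mathbb R^d$, with any $N$ and with graph in $\mathcal G(p,\lambda)$, that (U) fails to recover for every $(\mu,\gamma)$. Define $\mathrm{SVR}^{\rm node}_d(K)$ likewise for (N) with the squared loss. The subscript $\infty$ denotes the supremum over $d$.

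### 3.3 A hard instance

Fix distinct centres $c_1,\dots,c_K$, a number $\rho>0$ and a unit vector $\omega\in\mathbb R^d$. Split each class as $C_i=S_i\cup S_i'$ with $|S_i|=pN$.

- **Within classes.** Start from a clique, and delete a biregular bipartite graph of density $(1-\lambda)/2$ between $S_i$ and $S_i'$.
- **Between classes.** Join $S_i$ completely to $S_j$, and join $S_i'$ to $S_j'$ by a $pN$-regular bipartite graph.
- **Features.** Use the squared loss. Put $x_v=c_1+(1-p)\rho\omega$ on $S_1$, $x_v=c_1-p\rho\omega$ on $S_1'$, and $x_v=c_j$ on $C_j$ for $j\ge2$.

Block-circulant graphs of the required kind exist when $N$ is sufficiently divisible. The centres are the $c_i$ and the variability is $\rho$. We have $p_{ij}=p$ for $i\ne j$. The two degrees of each deleted graph sum to $(1-\lambda)N/2$, so the eigenvalue bound in Remark 3.2 places the graph in $\mathcal G(p,\lambda)$.

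Our lower bounds use only two properties of this graph:
$$\mathbf 1_{S_i}^\top\Lambda_i\mathbf 1_{S_i}=\lambda p(1-p)N^2,\qquad \mathbf 1_{S_i}^\top\bar A^{ij}\mathbf 1_{S_j}=p^2N^2\quad(i\ne j). \tag{1}$$

## 4 Recovery limits for the graph-only and node-information-only regimes

### 4.1 Graph structure alone

The number $K_0$ measures how many classes the graph can resolve without features.

**Proposition 4.1.** If $K\le K_0$, then (G) with $\tau=0$ recovers every graph in $\mathcal G(p,\lambda)$. If $K>K_0$, it fails on the hard instance for every $\tau$.

For $\lambda=1-4p$ we have $K_0=(1-2p)^2/p$, and $K\le K_0$ is the condition of [1, Thm. 4.1].

### 4.2 Node information alone

**Theorem 4.2.** For all $d$ and $K$,
$$d^{-1/2}K^{1-1/d}\le \mathrm{SVR}^{\rm node}_d(K)\le16K^{1-1/d},\qquad \mathrm{SVR}^{\rm node}_\infty(K)=K .$$

Thus the condition $\mathrm{SVR}>K$ of [1, Cor. 4.7] is exact in unrestricted dimension. In fixed dimension it loses a factor of order $K^{1/d}$.

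## 5 Recovery limits for graph structure and node information jointly

### 5.1 Sufficient and necessary conditions

**Potentials.** Let $i(x)$ index a centre nearest to $x\in\mathbb R^d$, and define
$$U=\max_i\sum_{j\ne i}\frac1{\|c_i-c_j\|^2},\qquad W=\sup_{x\in\mathbb R^d}\sum_{j\ne i(x)}\frac1{\|x-c_j\|^2}.$$
For $j\ne i(x)$ we have $\|x-c_j\|\ge\frac12\|c_{i(x)}-c_j\|\ge\sigma/2$. In particular, $U\le W\le4U$.

**Theorem 5.1.** Consider an instance with graph in $\mathcal G(p,\lambda)$ and variability at most $\rho$, where $\rho>0$. Suppose that some $\beta\in(0,1)$ satisfies
$$\sum_{i=1}^K\frac1{1-\beta+\beta\,(\|x-c_i\|/\rho-1)_+^2}<K_0\qquad\text{for all }x\in\mathbb R^d. \tag{2}$$
Then (U) recovers the instance with $\gamma=0$ and $K\mu=2\beta bK_0/\rho^2$. Every minimizer has $L=L^\star$ and $\theta_v=c_i$ on $C_i$. In particular, these conclusions hold with $\beta=h/(1+h)$ whenever
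$$\sigma/\rho>2+\sigma\sqrt W/h. \tag{3}$$

The sum in (2) is an effective number of classes near $x$. Features help by bringing this number below $K_0$. The hard instance forces almost the same condition.

**Theorem 5.2.** Suppose (U) recovers the hard instance for some $(\mu,\gamma)$. Then
$$\gamma/K\le\min\{\sigma/2,\ 4/(\sigma U)\}.$$
If $r:=\rho-\gamma/K>0$, there is also a $\beta\in[0,1)$ such that
$$\frac1{1-\beta}+\sum_{j\ge2}\frac1{1+\beta(\|c_1-c_j\|+\rho)^2/r^2}\le K_0, \tag{4}$$
$$\sum_{j\ge2}\frac1{1+\beta(\|x-c_j\|+\rho)^2/r^2}\le K_0\qquad\text{for all }x\in\mathbb R^d. \tag{5}$$

### 5.2 The sharp threshold

Define the critical variability $\rho_\star$ by
$$\rho_\star^2=\max_{0\le\beta<1}\ \beta\,\min\Big\{\frac1U\Big(K_0-\frac1{1-\beta}\Big),\ \frac{K_0}W\Big\}. \tag{6}$$
The concave function $\beta\big(K_0-\frac1{1-\beta}\big)$ has maximum $h^2$, attained at $\beta=h/(1+h)$. Hence
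$$h^2/W\le\rho_\star^2\le h^2/U. \tag{7}$$

If $\sigma^2U$ stays bounded, (3) shows that a constant SVR suffices. Our main theorem covers the remaining case.

**Theorem 5.3.** For every $\varepsilon\in(0,1)$ there is $M=M(p,\lambda,\varepsilon)$ with the following property. Take any centres, in any dimension, with $\sigma^2U\ge M$, numbered so that $i=1$ attains $U$.

(a) Problem (U), with $\gamma=0$ and a suitable $\mu$, recovers every instance that has these centres, a graph in $\mathcal G(p,\lambda)$, and variability at most $(1-\varepsilon)\rho_\star$.

(b) On the hard instance with $\rho=(1+\varepsilon)\rho_\star$, problem (U) fails for every $(\mu,\gamma)$.

To first order, therefore, the fusion penalty does not improve the worst case, and the squared loss is as hard as any other $1$-strongly convex loss.

### 5.3 Dependence on the dimension

Let $\Delta_d$ be the maximal density of a packing of congruent balls in $\mathbb R^d$. Recall that $\Delta_2=\pi/\sqrt{12}$.

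**Corollary 5.4.** As $K\to\infty$ with $p,\lambda,d$ fixed, $\mathrm{SVR}_1^{\rm joint}(K)=\Theta(1)$, and
$$\mathrm{SVR}^{\rm joint}_2(K)\sim\frac1h\sqrt{\frac{2\pi}{\sqrt3}\ln K},\qquad
\mathrm{SVR}^{\rm joint}_d(K)\sim\frac{2\Delta_d^{1/d}}h\sqrt{\frac d{d-2}}\;K^{\frac12-\frac1d}\quad(d\ge3).$$
In unrestricted dimension,
$$\mathrm{SVR}^{\rm joint}_\infty(K)\sim\frac{\sqrt K}{h_\infty},\qquad h_\infty=\begin{cases}h,&K_0\le4,\\ \sqrt{K_0/2-1},&K_0\ge4.\end{cases}$$

**Corollary 5.5 (The noise model of [1]).** Replace $\mathcal G(p,\lambda)$ by the graphs with $p_{\max}\le p$, where $p<1/4$. The formulas of Cor. 5.4 are then asymptotic upper bounds with $K_0=(1-2p)^2/p$, and asymptotic lower bounds with $K_0=(1-2p)/p$. All orders of growth are unchanged, and the two leading constants have ratio $1+O(p)$ as $p\to0$.

For comparison, optimizing the budget in [1, Cor. 5.6] gives $(2+o(1))\sqrt K/h$ with $K_0=(1-2p)^2/p$, in every dimension. Our dimension-free bound improves this by the factor $2h_\infty/h\in(\sqrt2,2]$.

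### 5.4 The cost of convexity

Set $\gamma=0$ in (U), and require the vectors $e_a$ to be the indicators of a partition of the nodes into any number of parts. The objective becomes correlation clustering plus, for the squared loss, the $k$-means cost. Let $\mathrm{SVR}^{\rm part}_d(K)$ be the threshold of this problem, defined as before with $\mu$ free.

**Theorem 5.6.** For $d\le2$, we have $\mathrm{SVR}^{\rm part}_d(K)\le2+4\sqrt{p/\lambda}$, and this threshold is $\Theta(1)$. For fixed $d\ge3$,
$$\mathrm{SVR}^{\rm part}_d(K)\sim\Delta_d^{1/d}\sqrt{\frac{2p(d+2)}{\lambda d}}\;K^{\frac12-\frac1d}.$$
Moreover, $\mathrm{SVR}^{\rm part}_\infty(K)=\Theta(\sqrt K)$.

For $d\ge3$, the ratio of the convex threshold to the partition threshold therefore tends to
$$\frac{\sqrt{2\lambda/p}}h\cdot\frac d{\sqrt{d^2-4}}.$$
In the plane it grows like $\sqrt{\log K}$. A fractional atom pays a node loss quadratic in its amplitude on a class, but gains linearly from that class's edges to the rest of the atom. It can thus collect a small gain from every distant class, and in the plane these gains form a harmonic series.

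**Conclusion.** The inverse-square potential of the class centres determines the worst-case reach of the unified problem. The constants are exact for $\mathcal G(p,\lambda)$. Under the single constraint $p_{\max}\le p$, the orders are exact, but the gap between the two constants in Cor. 5.5 remains open.

## A Proofs for the Graph-Only Regime

### A.1 Two estimates for the graph term

Let $L$ be symmetric, with unit diagonal and entries in $[0,1]$. Since $|L_{uv}-A_{uv}|=A_{uv}-\bar A_{uv}L_{uv}$,
$$G(L):=\|L-A\|_1-\|L^\star-A\|_1=\sum_i\langle\Lambda_i,L^{ii}\rangle-\sum_{i\ne j}\langle\bar A^{ij},L^{ij}\rangle. \tag{8}$$
Sums over $i\ne j$ run over ordered pairs. For $\xi\in\mathbb R^K$ put
$$Q(\xi)=K_0\sum_i\xi_i^2-\Big(\sum_i\xi_i\Big)^2,\qquad\text{so that}\qquad bQ(\xi)=\lambda\sum_i\xi_i^2-b\sum_{i\ne j}\xi_i\xi_j .$$

**Lemma A.1.** If the graph is in $\mathcal G(p,\lambda)$ and $L=\sum_ae_ae_a^\top$ is feasible, then $G(L)\ge bN\sum_aQ(\xi_a)$, where $\xi_{a,i}=\|Pe_a^i\|$.

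*Proof.* As in [1], set $Z^{ij}=PA^{ij}P/(1-p)$ for $i\ne j$. We have
$$(PA^{ij}P)_{uv}\ge A_{uv}-(\bar\rho_{ij}+\delta_{ij}+\delta_{ji})\ge A_{uv}-p .$$
Since $p<1/2$, this gives $Z^{ij}\ge\bar A^{ij}$ entrywise. The row and column sums of $A^{ij}$ are at most $pN$, so its operator norm is at most $pN$. As $L$ is nonnegative,
$$\langle\bar A^{ij},L^{ij}\rangle\le\langle Z^{ij},L^{ij}\rangle\le bN\sum_a\xi_{a,i}\xi_{a,j}.$$
Also $\langle\Lambda_i,L^{ii}\rangle\ge\lambda N\sum_a\xi_{a,i}^2$. Substitute both bounds into (8). ∎

The next lemma shows that the hard instance attains this estimate to first order.

**Lemma A.2.** Assume (1). Let $\xi\in[0,\infty)^K$ and $\alpha\in\mathbb R^K$. For $v\in C_i$ put $y_v=\xi_i\mathbf 1\{v\in S_i\}$ and $z_v=y_v+\alpha_i$. For small $\nu>0$ there is a feasible $L=\sum_{a=0}^Ke_ae_a^\top$ with $e_0=\sqrt\nu\,z$, with $e_i=\mathbf 1_{C_i}+O(\nu)$ for $i\ge1$, and with
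$$G(L)=\nu N^2p^2Q(\xi)+O(\nu^{3/2}).$$

*Proof.* For $i\ge1$ and $v\in C_j$ with $j\ne i$, set
$$e_{i,v}=-\nu\alpha_i(y_v+\alpha_j/2)+\nu^{3/2}.$$
For $v\in C_i$, set $e_{i,v}=(1-\sum_{a\ne i}e_{a,v}^2)^{1/2}=1+O(\nu)$.

Then $L$ has unit diagonal, and its within-class entries are $1+O(\nu)$. For $u\in C_i$ and $v\in C_j$ with $i\ne j$,
$$L_{uv}=\nu z_uz_v+e_{i,v}+e_{j,u}+O(\nu^2)=\nu y_uy_v+2\nu^{3/2}+O(\nu^2).$$
All entries are thus nonnegative for small $\nu$. They are at most $1$ because $L\succeq0$ has unit diagonal.

Since $\Lambda_i\mathbf 1=0$, (1) gives
$$\langle\Lambda_i,L^{ii}\rangle=\nu\lambda p(1-p)N^2\xi_i^2+O(\nu^2),\qquad \langle\bar A^{ij},L^{ij}\rangle=\nu p^2N^2\xi_i\xi_j+O(\nu^{3/2}).$$
Now use (8) and $p(1-p)b=p^2$. ∎

### A.2 Proof of Proposition 4.1

Let $K\le K_0$ and $\tau=0$. Raising the diagonal of $L$ to $1$ preserves feasibility in (G) and does not increase the cost. Cauchy–Schwarz gives $Q\ge0$, so $L^\star$ is optimal by Lemma A.1.

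If $K>K_0$, apply Lemma A.2 with $\xi=\mathbf 1$ and $\alpha=0$. Then $G(L)<0$ for small $\nu$, while $\|L\|_*=n=\|L^\star\|_*$. ∎

## B Proofs for the Node-Only Regime

Write $\eta=\gamma/K$ from now on. For the squared loss, the biased centroids minimize
$$\tfrac12\sum_i\|\theta_i-c_i\|^2+\eta\sum_{i<j}\|\theta_i-\theta_j\|.$$
By strong convexity they depend continuously on $\eta$. When they are distinct,
$$c_i-\theta_i^\star=\eta\sum_{j\ne i}g_{ij},\qquad g_{ij}=\frac{\theta_i^\star-\theta_j^\star}{\|\theta_i^\star-\theta_j^\star\|}. \tag{9}$$

### B.1 Proof of Theorem 4.2

**Step 1: lower bounds.** Suppose (N) recovers the hard instance. Move the parameters of all nodes of $S_1$ in direction $\omega$. By (9), the directional derivative of the objective is $p(1-p)N(\eta-\rho)$. Hence $\rho\le\eta$, and Lemma D.2(b) gives $\rho\le\operatorname{diam}\{c_i\}/K$.

Any $K$ points of the grid $\{0,\dots,\lceil K^{1/d}\rceil-1\}^d$ have $\sigma\ge1$ and diameter at most $\sqrt d\,K^{1/d}$. This proves the lower bound in dimension $d$. A regular simplex gives $\mathrm{SVR}^{\rm node}_\infty(K)\ge K$. Recovery for $\mathrm{SVR}>K$ is [1, Cor. 4.7].

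**Step 2: the centroids stay distinct.** Suppose $\sigma>16\rho K^{1-1/d}$, and let $0\le\eta\le\rho$. Let $\delta(\eta)$ be the least distance between two biased centroids. If $\delta=\delta(\eta)>0$, choose a pair $i,j$ attaining it.

Nonzero vectors satisfy $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Subtract the equations (9) for $i$ and $j$, and apply this inequality to each $g_{ik}-g_{jk}$. For $d\ge2$, Lemma D.3(a) then gives
$$\sigma\le\delta+\eta\sum_{k\ne i}\frac{2\delta}{\|\theta_i^\star-\theta_k^\star\|}\le\delta+8\eta\sum_{l=2}^Kl^{-1/d}\le\delta+16\rho K^{1-1/d}.$$
For $d=1$, we have $g_{ik}=g_{jk}$ for all $k\notin\{i,j\}$. Thus $\sigma\le\delta+2\eta$, and the final bound holds again.

So $\delta(\eta)$ avoids the interval $(0,\sigma-16\rho K^{1-1/d})$. It is continuous and $\delta(0)=\sigma$. Hence $\delta(\rho)>0$.

**Step 3: each class fuses.** Take $\eta=\rho$; the case $\rho=0$ is trivial. Within each class use the standard subgradients $(x_v-x_u)/\rho$ [6, 8], which are antisymmetric and have norm at most $1$. By (9), the optimality condition at $v\in C_i$ becomes
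$$(\theta_i^\star-x_v)+(x_v-c_i)+(c_i-\theta_i^\star)=0,$$
which holds. ∎

## C Proofs for the Combined Regime

### C.1 Proof of Theorem 5.1

**Step 1: the loss of one atom.** Since $\gamma=0$, we have $\theta_i^\star=c_i$. Since $\sum_ae_{a,v}^2=1$,
$$\Phi-\Phi^\star=G(L)+\mu n\sum_a\sum_i\sum_{v\in C_i}e_{a,v}^2\big(f_v(\vartheta_a)-f_v(c_i)\big).$$
Fix an atom $(e,\vartheta)$, and put $t_i=\|\vartheta-c_i\|$ and $\xi_i=\|Pe^i\|$. The numbers $\langle s_v,\vartheta-c_i\rangle$, for $v\in C_i$, sum to zero and have range at most $\rho t_i$. Strong convexity and Lemma D.1 give
$$\sum_{v\in C_i}e_v^2\big(f_v(\vartheta)-f_v(c_i)\big)\ge\tfrac12t_i^2\|e^i\|^2-\rho t_i\|e^i\|\xi_i. \tag{10}$$
The right side equals $\frac12(t_i\|e^i\|-\rho\xi_i)^2-\frac12\rho^2\xi_i^2$. As $\|e^i\|\ge\xi_i$, it is at least $\frac12[(t_i-\rho)_+^2-\rho^2]\xi_i^2$.

**Step 2: optimality.** Let $w_{a,i}>0$ be the $i$-th denominator in (2) at $x=\vartheta_a$. Step 1, Lemma A.1 and the choice of $\mu$ give
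$$\Phi-\Phi^\star\ge bN\sum_a\Big[K_0\sum_iw_{a,i}\xi_{a,i}^2-\Big(\sum_i\xi_{a,i}\Big)^2\Big].$$
By Cauchy–Schwarz, $(\sum_i\xi_{a,i})^2\le(\sum_iw_{a,i}^{-1})(\sum_iw_{a,i}\xi_{a,i}^2)$. By (2), each bracket is nonnegative and vanishes only if $\xi_a=0$.

**Step 3: uniqueness.** At a minimizer every $\xi_a$ is zero. Lemma A.1 and (10) then force $\|\vartheta_a-c_i\|\,\|e_a^i\|=0$ for all $a$ and $i$. Each nonzero atom is therefore a multiple of some $\mathbf 1_{C_i}$ with parameter $c_i$. This gives $L=L^\star$ and $\theta_v=c_i$ on $C_i$.

**Step 4: condition (3).** For $j\ne i(x)$ we have $\|x-c_j\|-\rho\ge(1-2\rho/\sigma)\|x-c_j\|$. With $\beta=h/(1+h)$, the sum in (2) is at most
$$\frac1{1-\beta}+\frac{\sigma^2W}{\beta(\sigma/\rho-2)^2}<(1+h)+h(1+h)=K_0 .$$
∎

### C.2 Proof of Theorem 5.2

Recovery makes the biased centroids distinct, so the bound on $\eta$ is Lemma D.2(c). Assume now that $r>0$.

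**Step 1: the first variation.** Fix $\vartheta\in\mathbb R^d$ and put $t_i=\|\vartheta-\theta_i^\star\|$. In Lemma A.2, give $e_0$ the parameter $\vartheta$ and give $e_i$ the parameter $\theta_i^\star$. For $v\in C_i$,
$$\theta_v=\theta_i^\star+\nu z_v^2(\vartheta-\theta_i^\star)+O(\nu^2).$$

The fusion terms between different classes are differentiable. By (9), these terms and the node losses together change at rate
$$\mu n\sum_i\sum_{v\in C_i}z_v^2\Big[f_v(\vartheta)-f_v(\theta_i^\star)+\langle c_i-\theta_i^\star,\vartheta-\theta_i^\star\rangle\Big].$$
The bracket equals $\frac12t_i^2-\langle x_v-c_i,\vartheta-\theta_i^\star\rangle$.

Put $q_i=(\alpha_i+\xi_i)^2-\alpha_i^2$. The fusion terms inside $C_i$ change at rate $\mu\gamma\,p(1-p)N^2t_i|q_i|$.

Dividing the total rate by $N^2$, optimality requires
$$p^2Q(\xi)+K\mu\sum_iE_i\ge0, \tag{11}$$
where
$$E_i=\frac{t_i^2}2\big[p(\alpha_i+\xi_i)^2+(1-p)\alpha_i^2\big]+p(1-p)\Big[\eta t_i|q_i|-\mathbf 1\{i=1\}\,\rho q_1\langle\omega,\vartheta-\theta_1^\star\rangle\Big].$$

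**Step 2: the classes $j\ge2$.** Take $\alpha_j=-p\xi_j$. Then $q_j=(1-2p)\xi_j^2$, and
$$E_j=p(1-p)\xi_j^2\big[\tfrac12t_j^2+(1-2p)\eta t_j\big]\le\tfrac12p(1-p)\xi_j^2(t_j+\eta)^2. \tag{12}$$
Define $\beta=K\mu r^2/(2bK_0)$, so that $\frac12K\mu\,p(1-p)=p^2K_0\beta/r^2$.

**Step 3: an atom near the first class.** Take
$$\alpha_1=\frac{p\,\xi_1}{1-2p},\qquad \vartheta=\theta_1^\star+(1-2p)r\omega.$$
The first bracket in $E_1$ equals $p(1-p)\xi_1^2/(1-2p)^2$, and $q_1=\xi_1^2/(1-2p)$. Hence
$$E_1=p(1-p)\xi_1^2\big[\tfrac12r^2+\eta r-\rho r\big]=-\tfrac12p(1-p)r^2\xi_1^2 .$$
Lemma D.2(a) gives $t_j+\eta\le\|c_1-c_j\|+r+\eta=\|c_1-c_j\|+\rho$.

Let $w_1=1-\beta$, and for $j\ge2$ let $w_j$ be the corresponding denominator in (4). Then (11) and (12) imply
$$K_0\sum_iw_i\xi_i^2\ge\Big(\sum_i\xi_i\Big)^2\qquad\text{for all }\xi\ge0 .$$
Taking $\xi=(1,0,\dots,0)$ shows that $\beta<1$. Taking $\xi_i=1/w_i$ gives (4).

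**Step 4: an atom anywhere.** Given $x$, take $\xi_1=\alpha_1=0$ and $\vartheta=\Pi(x)$, with $\Pi$ from Lemma D.2(a). Then $E_1=0$ and $t_j+\eta\le\|x-c_j\|+\rho$. Let $\xi_j$ be the reciprocal of the corresponding denominator in (5). As in Step 3, (11) and (12) give (5). ∎

### C.3 Proof of Theorem 5.3

The conditions of Thms. 5.1 and 5.2 are invariant under scaling, so assume $\sigma=1$. Here $o(1)$ tends to zero as $U\to\infty$, at a rate depending only on $p,\lambda,\varepsilon$. By (7), $\rho_\star$ has order $U^{-1/2}$.

**Part (a).** Put $\rho=(1-\varepsilon)\rho_\star$, and let $\beta\in(0,1)$ attain (6). Then
$$\frac1{1-\beta}+\frac{\rho_\star^2U}\beta\le K_0,\qquad\frac{\rho_\star^2W}\beta\le K_0. \tag{13}$$
Fix $x$ and write $i=i(x)$.

If $\|x-c_i\|\le\sqrt\rho$, then $\|x-c_j\|-\rho\ge(1-2\sqrt\rho)\|c_i-c_j\|$ for $j\ne i$. The sum in (2) is therefore at most
$$\frac1{1-\beta}+(1+o(1))\frac{\rho^2U}\beta.$$

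If $\|x-c_i\|>\sqrt\rho$, the sum is at most
$$\frac{\rho}{\beta(1-\sqrt\rho)^2}+\frac{\rho^2W}{\beta(1-2\rho)^2}=(1+o(1))\frac{\rho^2W}\beta,$$
because $\rho=o(1)$ and $\rho^2W\ge(1-\varepsilon)^2h^2$.

By (13), both bounds are below $K_0$ for large $U$. Thm. 5.1 applies.

**Part (b).** Put $\rho=(1+\varepsilon)\rho_\star$, and suppose that recovery holds. By Thm. 5.2, $\eta\le4/U=o(\rho)$. Hence $r=(1-o(1))\rho>0$, and some $\beta\in[0,1)$ satisfies (4) and (5).

Put $\beta'=4r^2+\beta(1+2\rho)^2=\beta+o(1)$. For every $t\ge1/2$,
$$1+\beta(t+\rho)^2/r^2\le\beta't^2/r^2 .$$
Thus (4) gives $r^2U\le\beta'\big(K_0-\frac1{1-\beta}\big)$, and the last factor lies in $[0,K_0]$.

In (5), discard the term $j=i(x)$ if it is present, and take the supremum over $x$. Omitting class $1$ changes the sum defining $W$ by at most $4$. Hence $r^2(W-4)\le\beta'K_0$.

It follows that
$$\rho^2U\le\beta\Big(K_0-\frac1{1-\beta}\Big)+o(1),\qquad\rho^2W\le\beta K_0+o(1).$$
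By (6), $\rho^2\le\rho_\star^2+o(1/U)=(1+o(1))\rho_\star^2$. This is a contradiction for large $U$. ∎

### C.4 Proof of Corollary 5.4

Let $R_k$ be as in Lemma D.3, and put $H=\sum_{k=2}^KR_k^{-2}$. The $k$-th nearest centre to any point is at distance at least $\sigma R_k$. Hence $\sigma^2W\le H$, and (3) gives
$$\mathrm{SVR}_d^{\rm joint}(K)\le2+\sqrt H/h .$$

**Fixed $d\ge2$.** By Lemma D.3(b), $H\sim4\Delta_d^{2/d}\sum_{k\le K}k^{-2/d}$. The sum is asymptotic to $\ln K$ for $d=2$ and to $\frac d{d-2}K^{1-2/d}$ for $d\ge3$. This proves the upper bounds.

The first $K$ points of the sequence in Lemma D.3(b) have $\sigma\ge1$ and $U\ge(1-o(1))H\to\infty$. By Thm. 5.3(b) and (7), they carry a failing instance with $\mathrm{SVR}\ge\sqrt U/((1+\varepsilon)h)$. Let $\varepsilon\to0$.

**The line.** Here $H$ is bounded, by Lemma D.3(a). For the lower bound take $c_j=j$, a fixed integer $\rho>17K_0$, and $K>\rho$. Recovery would give $\eta\le1/2$ and so $r\ge\rho/2$. Each of the terms $j=2,\dots,\rho+1$ in (4) would then be at least $1/17$, a contradiction.

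**Unrestricted dimension.** Normalize $\sigma=1$. Always $U\le K-1$, and Lemma D.3(a) gives
$$W\le\sum_{k=2}^K\frac{2k}{k-1}=(2+o(1))K.$$
A regular simplex has $U=K-1$, and evaluating at its barycentre gives $W\ge2K$.

The function $\rho_\star^2$ is nonincreasing in $U$ and $W$, and homogeneous of degree $-1$ in the pair. Its infimum over configurations, and its value on the simplex, are therefore both asymptotic to
$$\frac1K\max_{0\le\beta<1}\beta\min\Big\{K_0-\frac1{1-\beta},\ \frac{K_0}2\Big\}=\frac{h_\infty^2}K .$$
The maximum is attained at $\beta=1-K_0^{-1/2}$ if $K_0\le4$, and at the crossing point $\beta=1-2/K_0$ otherwise.

Thm. 5.3 now gives both bounds for configurations with $U\ge M$. Those with $U<M$ need only a bounded SVR, by (3). ∎

### C.5 Proof of Corollary 5.5

The upper bounds follow from Remark 3.2.

For the lower bounds, use the hard instance with $\lambda=1-2b$, for which $K_0=(1-2p)/p$. Inside its class, a node of $S_i$ misses $pN$ edges and a node of $S_i'$ misses $bpN$. Delete in addition a $(1-b)pN$-regular graph inside each $S_i'$. Every node now misses exactly $pN$ edges in its class, so $p_{\max}=p$. Property (1) is unaffected, so all the lower-bound proofs still apply. ∎

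### C.6 Proof of Theorem 5.6

Write $\kappa=K\mu$.

**Step 1: the cost of a partition.** Consider a partition into parts $T$ with parameters $\vartheta_T$. Put $a_{T,i}=|T\cap C_i|/N$ and $t_{T,i}=\|\vartheta_T-c_i\|$. For $i\ne j$, at most $pN^2\min(a_{T,i},a_{T,j})$ edges join $T\cap C_i$ to $T\cap C_j$. By (8),
$$G(L)/N^2\ge\lambda\sum_{T,i}a_{T,i}(1-a_{T,i})-p\sum_T\sum_{i\ne j}\min(a_{T,i},a_{T,j}).$$

Let $m_{T,i}$ be the mean of $s_v$ over $T\cap C_i$, taken to be zero if that set is empty. Then $\|m_{T,i}\|\le\rho$. By strong convexity,
$$\sum_{v\in T\cap C_i}\big(f_v(\vartheta_T)-f_v(c_i)\big)\ge\frac{Na_{T,i}}2\big(\|\vartheta_T-c_i+m_{T,i}\|^2-\|m_{T,i}\|^2\big).$$
The first squared norm is at least $(t_{T,i}-\rho)_+^2$. Since $\sum_Ta_{T,i}=1$ and $\sum_Ta_{T,i}m_{T,i}=0$,
$$\sum_Ta_{T,i}\|m_{T,i}\|^2=\frac12\sum_{T\ne T'}a_{T,i}a_{T',i}\|m_{T,i}-m_{T',i}\|^2\le\frac{\rho^2}2\sum_Ta_{T,i}(1-a_{T,i}).$$

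Choose $\kappa=4\lambda/\rho^2$, using a small positive upper bound for $\rho$ if $\rho=0$. The terms in $a_{T,i}(1-a_{T,i})$ cancel, leaving
$$\frac{\Phi-\Phi^\star}{N^2}\ge\sum_T\Big[\frac{2\lambda}{\rho^2}\sum_ia_{T,i}(t_{T,i}-\rho)_+^2-p\sum_{i\ne j}\min(a_{T,i},a_{T,j})\Big].$$

**Step 2: upper bounds.** Fix $T$ and let $I_s=\{i:a_{T,i}>s\}$. The corresponding bracket equals
$$\int_0^1\Big[\frac{2\lambda}{\rho^2}\sum_{i\in I_s}(t_{T,i}-\rho)_+^2-p|I_s|(|I_s|-1)\Big]ds .$$
Suppose $\mathrm{SVR}>2$. If $|I_s|=k\ge2$, the sum in the integrand is at least $(\sigma-2\rho)^2\sum_{l=2}^kR_l^2$, because $R_l\ge1/2$. If $k\le1$, the integrand is nonnegative. Therefore
$$\mathrm{SVR}_d^{\rm part}(K)\le2+\sqrt{\frac{p\,\Gamma}{2\lambda}},\qquad\Gamma=\max_{2\le k\le K}\frac{k(k-1)}{\sum_{l=2}^kR_l^2}.$$

Lemma D.3 gives $\Gamma\le32$ for $d\le2$, and $\Gamma\le4K$ in every dimension. For fixed $d\ge3$ it gives
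$$\sum_{l=2}^kR_l^2\sim\frac d{4(d+2)}\Delta_d^{-2/d}k^{1+2/d},\qquad\text{so}\qquad\Gamma\sim\frac{4(d+2)}d\Delta_d^{2/d}K^{1-2/d}.$$
These estimates prove the upper bounds.

**Step 3: lower bounds.** Suppose the true partition is optimal on the hard instance.

First split $C_1$ into $S_1$ and $S_1'$, each with its own feature as parameter. This changes $\Phi$ by $p(1-p)N^2(2\lambda-\kappa\rho^2/2)$. Hence $\kappa\le4\lambda/\rho^2$.

Alternatively, for $2\le k\le K$, make $S_1\cup\dots\cup S_k$ a new part with parameter $c_1$. This changes $\Phi$ by
$$pN^2\Big[2\lambda(1-p)k-pk(k-1)+\frac\kappa2\sum_{j\le k}\|c_j-c_1\|^2\Big].$$
Optimality therefore requires
$$\frac{2\lambda}{\rho^2}\sum_{j\le k}\|c_j-c_1\|^2\ge pk(k-1)-2\lambda k .$$

For $d\ge3$, take $k=K$ and the centres of Lemma D.3(b). The resulting bound matches Step 2. For $d\le2$, the same centres and a fixed $k>1+2\lambda/p$ give a positive constant. A regular simplex with $k=K$ gives order $\sqrt K$. ∎

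## D Lemmas

**Lemma D.1 ([1, Lemma D.3]).** If $a\in\mathbb R^N$ has sum zero and range at most $\ell$, then $|\sum_va_vx_v^2|\le\ell\|x\|\|Px\|$ for all $x\in\mathbb R^N$.

*Proof (following [1]).* Assume $\|x\|=1$ and put $o=\mathbf 1/\sqrt N$. Subtract a multiple of the identity from $\operatorname{diag}(a)$ to obtain a matrix $D$ of norm at most $\ell/2$. Then $\sum_va_vx_v^2=(x-o)^\top D(x+o)$, and $\|x-o\|\|x+o\|=2\|Px\|$. ∎

**Lemma D.2.** For the squared loss, suppose that the biased centroids are distinct.

(a) There is a $1$-Lipschitz map $\Pi:\mathbb R^d\to\mathbb R^d$ with $\Pi(c_i)=\theta_i^\star$ for all $i$.

(b) Every set $I$ of at least two classes satisfies $\eta|I|\le\operatorname{diam}\{c_i:i\in I\}$.

(c) $\eta\le\min\{\sigma/2,\ 4/(\sigma U)\}$.

Part (b) also follows from the fusion criterion in [7, 8, 9]. We give a direct argument.

*Proof.* (a) Put $\psi(x)=\eta\sum_k\|x-\theta_k^\star\|$. By (9), $c_i-\theta_i^\star\in\partial\psi(\theta_i^\star)$. Thus the proximal map of $\psi$ sends $c_i$ to $\theta_i^\star$, and proximal maps are $1$-Lipschitz.

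(b) Choose $i,j\in I$ maximizing $\|\theta_i^\star-\theta_j^\star\|$. By (9),
$$\|c_i-c_j\|\ge\langle g_{ij},c_i-c_j\rangle\ge2\eta+\eta\sum_{k\ne i,j}\big(\langle g_{ij},g_{ik}\rangle+\langle g_{ji},g_{jk}\rangle\big).$$
Each summand is the sum of the cosines of two angles of a possibly degenerate triangle, so it is nonnegative. For $k\in I$, the side $ij$ is longest, so both cosines are nonnegative. The identity
$$\|\theta_i^\star-\theta_j^\star\|=\|\theta_i^\star-\theta_k^\star\|\langle g_{ij},g_{ik}\rangle+\|\theta_j^\star-\theta_k^\star\|\langle g_{ji},g_{jk}\rangle$$
then shows that their sum is at least $1$.

(c) Part (b) for a closest pair of centres gives $\eta\le\sigma/2$. Now assume $\eta>0$. Order the centres by their distance from one that attains $U$, counting that centre first. By (b), the $k$-th is at distance at least $\max\{\sigma,k\eta/2\}$ for $k\ge2$. Thus
$$U\le\int_0^\infty\min\Big\{\frac1{\sigma^2},\frac4{\eta^2x^2}\Big\}dx=\frac4{\sigma\eta}.$$
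∎

**Lemma D.3.** For $k\ge2$, let $R_k$ be the least radius of a ball in $\mathbb R^d$ containing $k$ points at mutual distances at least $1$.

(a) $R_k^2\ge(k-1)/(2k)\ge1/4$, and $R_k\ge k^{1/d}/4$.

(b) For fixed $d$, $R_k\sim\frac12(k/\Delta_d)^{1/d}$. Moreover, there is a sequence $c_1,c_2,\dots$ at mutual distances at least $1$ with $\|c_k-c_1\|\sim R_k$.

*Proof.* (a) For such points in a ball with centre $x$ and radius $R$,
$$\binom k2\le\sum_{i<j}\|c_i-c_j\|^2\le k\sum_i\|c_i-x\|^2\le k^2R^2.$$
In particular $R\ge1/2$. Comparing volumes gives $k\le(2R+1)^d\le(4R)^d$.

(b) Groemer's theorem ([13]; see [14, App. A]) states that the maximal packing density is attained. That is, there is a $1$-separated set $X\subset\mathbb R^d$ such that $|X\cap B(x,R)|\sim\Delta_d(2R)^d$ as $R\to\infty$, for every $x$. List $X$ by distance from one of its points $c_1$. Then
$$R_k\le\|c_k-c_1\|\sim\tfrac12(k/\Delta_d)^{1/d}.$$

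For the reverse bound, put $D=\Delta_d/\operatorname{vol}B(0,1/2)$. A $1$-separated set has at most $D(\ell+1)^d$ points in a cube of side $\ell$, since repeating them with period $\ell+1$ gives a packing. Integrating over all translates of the cube yields
$$k\ell^d\le D(\ell+1)^d\operatorname{vol}B(0,R_k+\ell\sqrt d).$$
Let $k\to\infty$ and then $\ell\to\infty$. This gives $k\le(1+o(1))\Delta_d(2R_k)^d$. ∎
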